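# A path-length proof of a corrected convergence theorem for distributed Nash equilibrium seeking in constrained games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the continuous-time algorithm of Zou, Huang, Meng and Ren (2021) for smooth, strongly monotone games with scalar decisions, interval constraints and one convex coupling constraint, played over a strongly connected digraph. Their convergence theorem is false as printed. A corrected version is proved for the same algorithm by bounding the length of the trajectory. Suppose that the intervals are compact and that the cap on the multipliers is no smaller than some multiplier of the variational equilibrium. Then the strategy profile ends within $O(\sigma_0+1/\eta)$ of that equilibrium, where $\eta$ is the observer gain and $\sigma_0$ is the spread of the initial multipliers. If $\eta$ is large, and either $\sigma_0$ is small or the constraint is separable, the profile converges to an exact generalized Nash equilibrium. Examples show that neither the condition on the cap nor the term $\sigma_0$ can be removed.

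**Keywords:** Non-cooperative game; Generalized Nash equilibrium; Distributed observer; Gap function

## 1. Introduction

Games with a shared constraint model competition for a common resource. They usually have many generalized Nash equilibria, among which the variational equilibrium is the one where all players use the same multiplier (Facchinei, Fischer, & Piccialli, 2007; Rosen, 1965). Distributed algorithms commonly select it by running a consensus protocol on the multipliers (Bianchi & Grammatico, 2021; Liang, Yi, & Hong, 2017; Yi & Pavel, 2019).

Other algorithms exchange no multipliers. Yin, Hong, and Elia (2026) treated linear equality constraints and showed that the limit depends on the initialization. Yin (2026) treated quadratic games with linear inequalities, regarding the differences between multipliers as an input and imposing a condition on their limit. In both works the players see the true decisions, so these differences never grow.

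Zou, Huang, Meng, and Ren (2021) combined a nonlinear constraint with an observer of the type used by Ye and Hu (2017). Here estimation errors can drive the multipliers apart. Their Theorem 4.2 asserts that, for any positive multiplier cap and any admissible initial multipliers, the profile ends in a neighborhood of "the" generalized Nash equilibrium, whose radius vanishes as $\eta\to\infty$. **That statement is false, so it cannot be proved verbatim.** We know of no valid earlier convergence proof for this algorithm.

This paper makes three contributions. First, it shows that the cap must be large enough and that the radius must depend on the initial spread $\sigma_0$. Second, with these two corrections, it proves the theorem for every gain and all initial data when the intervals are compact, as they are in the proof of Zou et al. Unbounded intervals are covered when $\sigma_0+1/\eta$ is small. Third, the proof reduces to one loop of two inequalities: the trajectory's length is bounded by the accumulated errors, and those errors are bounded by a constant plus $O(1/\eta)$ times the length. It needs no time-scale separation, Lyapunov matrix for the observer, or ultimate boundedness theorem, and it uses no result of Zou et al.

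Several ingredients are borrowed. The gap functions are due to Auslender (1976) and Fukushima (1992), and Liang et al. (2017) used the latter in a Lyapunov function for games. Measuring velocity instead of position is Krasovskii's method (see Feijer & Paganini, 2010). Primal–dual cross terms appear in Qu and Li (2019), and the treatment of multiplier differences as an input appears in Yin (2026).

Section 2 collects preliminaries and Section 3 describes the game. Section 4 contains the proof, Section 5 gives the counterexamples, and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathrm{col}$ stacks vectors, and $\mathcal JF$ is the Jacobian of $F$. Relations involving derivatives of locally Lipschitz functions of time hold almost everywhere.

## 2. Preliminaries

### 2.1. Projection operator

The projection $P_S$ onto a closed convex set $S$ is 1-Lipschitz and satisfies

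$$
(y-P_S(y))^T(s-P_S(y))\le 0,\qquad s\in S. \tag{1}
$$

On a product of intervals it acts coordinatewise. If $S$ is an interval and $y(t)$ is locally Lipschitz, then

$$
\tfrac{d}{dt}P_S(y(t))=0\quad\text{when } y(t)\notin\operatorname{int}S, \tag{2}
$$

because $P_S(y(\cdot))$ takes an extreme value at such a time.

### 2.2. Graph theory

Let $a_{ik}=1$ if player $i$ receives information from player $k\ne i$, and $a_{ik}=0$ otherwise. The digraph is assumed to be strongly connected throughout. For each $j$, define a matrix $M_j$ acting on $(y_i)_{i\ne j}$ by

$$
(M_jy)_i=\sum_k a_{ik}(y_i-y_k)+a_{ij}y_i,\qquad y_j:=0 .
$$

By Gershgorin's theorem, every nonzero eigenvalue of $M_j$ has positive real part. If $M_jy=0$, the maximum of $|y_i|$ propagates backwards along a path to $j$, so $y=0$. Hence $M=\mathrm{diag}(M_1,\dots,M_n)$ satisfies $\|e^{-Mt}\|\le Ce^{-ct}$ for some $C,c>0$. By variation of constants,

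$$
\dot y=-\eta My+f\quad\Longrightarrow\quad \int_0^T\|y\|\le \frac C\eta\Big(\|y(0)\|+\int_0^T\|f\|\Big). \tag{3}
$$

## 3. Problem statement

Each of $n\ge2$ players chooses $x_i$ in a compact interval $\Omega_i$ to minimize $f_i(x)$, subject to the shared constraint $g(x)\le0$. Put $\Omega=\prod_i\Omega_i$, $F=\mathrm{col}(\nabla_{x_i}f_i)$ and $G=\nabla g$. Multipliers are confined to $\Lambda=[0,\lambda_{\max}]$, where $\lambda_{\max}>0$.

**Definition 3.1.** A profile $x\in\Omega$ with $g(x)\le0$ is a *generalized Nash equilibrium* (GNE) if no player can lower its cost by a feasible unilateral change.

**Assumption 3.1.** The functions $f_i$ and $g$ are $C^2$, and $f_i$ is convex in $x_i$. On $\mathbb R^n$, the map $F$ is $\omega$-strongly monotone and $G$ is monotone, that is, $g$ is convex.

By convexity, $x$ is a GNE whenever there are $\lambda_i\ge0$ satisfying the KKT condition

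$$
x_i=P_{\Omega_i}\big(x_i-F_i(x)-\lambda_iG_i(x)\big),\quad g(x)\le0,\quad \lambda_ig(x)=0\quad\text{for all } i. \tag{4}
$$

**Assumption 3.2.** Some profile $x^*$ satisfies (4) with a common multiplier $\lambda_1=\dots=\lambda_n=\lambda^*\in\Lambda$.

**Remark 3.1.** Assumption 3.1 is that of Zou et al. Assumption 3.2 replaces their requirement that the feasible set be nonempty, and Section 5 shows that it is necessary. It holds for all large $\lambda_{\max}$ if $g<0$ somewhere in $\Omega$. The point $x^*$ is the variational equilibrium, which is unique by strong monotonicity.

## 4. Main results

### 4.1. Seeking algorithm

Player $i$ keeps an estimate $\hat x_i=(\hat x_{ij})_j$ of $x$, with $\hat x_{ii}=x_i$, and evaluates

$$
p_i=F_i(\hat x_i)+\lambda_iG_i(\hat x_i),\qquad q_i=g(\hat x_i).
$$

The algorithm of Zou et al. (2021, Eqs. (13)–(14)) is

$$
\begin{aligned}
\dot x_i&=P_{\Omega_i}(x_i-p_i)-x_i,\\
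\dot\lambda_i&=P_\Lambda(\lambda_i+q_i)-\lambda_i,\qquad \lambda_i(0)\in\Lambda,\\
\dot{\hat x}_{ij}&=-\eta\Big[\sum_k a_{ik}(\hat x_{ij}-\hat x_{kj})+a_{ij}(\hat x_{ij}-x_j)\Big],\qquad j\ne i .
\end{aligned}\tag{5}
$$

Choose a cube $B=[-R,R]^n$ containing $\Omega$, $x(0)$ and every $\hat x_i(0)$. The vector field is locally Lipschitz and never points out of the set where $x,\hat x_i\in B$ and $\lambda_i\in\Lambda$. Solutions therefore stay in this compact set for all $t\ge0$. Also $\operatorname{dist}(x(t),\Omega)\le Ce^{-t}$, since $x(t)-e^{-t}x(0)\in(1-e^{-t})\Omega$.

From now on, $C$ and $c$ denote positive constants that depend only on the game, the graph, $\lambda_{\max}$ and $R$, and **not on $\eta$ or time**. The symbol $O(a)$ denotes a quantity of norm at most $Ca$.

Put $\Gamma=\mathrm{diag}(\lambda_i)$, $\sigma=\max_{i,k}|\lambda_i-\lambda_k|$ and $\sigma_0=\sigma(0)$. Let $L$ be the maximum over $B$ of the norm of the off-diagonal part of $\nabla^2g$. Thus $L=0$ if $g$ is separable, and in particular if $g$ is affine. With $m=\min_i\lambda_i$, write

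$$
\Gamma\nabla^2g=m\nabla^2g+(\Gamma-mI_n)\nabla^2g .
$$

The first term is positive semidefinite. The second is a nonnegative diagonal matrix plus a matrix of norm at most $L\sigma$. Hence

$$
L\sigma\le\omega/2\quad\Longrightarrow\quad y^T(\mathcal JF+\Gamma\nabla^2g)\,y\ge\tfrac\omega2\|y\|^2\ \text{ throughout } B. \tag{6}
$$

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, at any equilibrium of (5) the profile $x$ is a GNE and $\|x-x^*\|\le C\sigma$.*

**Proof.** The estimates are exact because each $M_j$ is nonsingular. Apply (1) at $x$ and at $x^*$, and then use the convexity of $g$:

$$
\begin{aligned}
\omega\|x-x^*\|^2&\le\big(\lambda^*G(x^*)-\Gamma G(x)\big)^T(x-x^*)\\
&\le(\lambda^*-\lambda_1)\big(g(x)-g(x^*)\big)+C\sigma\|x-x^*\| .
\end{aligned}
$$

Now $(\lambda^*-\lambda_1)g(x)\le0$ by (1), and $(\lambda^*-\lambda_1)g(x^*)=-\lambda_1g(x^*)\ge0$. The bound follows.

If $g(x)>0$, every $\lambda_i$ equals $\lambda_{\max}$. Then $\sigma=0$ and $x=x^*$, which contradicts $g(x^*)\le0$. If $g(x)<0$, every $\lambda_i$ is zero. Thus (4) holds. ∎

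### 4.2. Convergence analysis

Assumption 3.1 is in force in this subsection. We follow $x$ and the single multiplier $\lambda_1$, and treat everything else as an error. Let $z$ stack the estimation errors $\hat x_{ij}-x_j$, $i\neq j$, and put

$$
v=\dot x,\qquad w=\dot\lambda_1,\qquad q=q_1,\qquad \xi=\mathrm{col}(v,w),
$$

$$
u=\|z\|+\|\dot z\|+\sum_i|\dot\lambda_i-w|,\qquad \ell(T)=\int_0^T\|\xi\| .
$$

Thus $\ell$ is the length of the path of $(x,\lambda_1)$, and $u$ is the error. Note that $\|\xi\|\le C$ and $|w|\le|q|$. Writing $G=G(x)$ and $J=\mathcal JF(x)+\Gamma\nabla^2g(x)$, the chain rule gives

$$
\dot q=G^Tv+O(u),\qquad \|\dot p-Jv-Gw\|\le\tfrac\omega4\|v\|+Cu. \tag{7}
$$

Indeed, $\dot{\hat x}_i=v+O(u)$ and $\dot\lambda_i=w+O(u)$. By uniform continuity, evaluating the $i$th row of $J$ at $\hat x_i$ for each $i$ changes $J$ by at most $\omega/4+C\|z\|$. Since projections onto intervals have slopes in $[0,1]$, it follows that

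$$
\|\dot\xi\|\le C(\|\xi\|+u). \tag{8}
$$

The first half of the loop bounds the errors by the length.

**Lemma 4.2.** *For all sufficiently large $\eta$ and all $T\ge0$,*

$$
\sigma(T)\le\sigma_0+\frac C\eta\big(1+\ell(T)\big),\qquad \int_0^Tu\le C+\frac C\eta\,\ell(T).
$$

**Proof.** We have $\dot z=-\eta Mz-Dv$ for a constant matrix $D$, and $\|\dot z(0)\|\le C\eta$ when $\eta\ge1$. Apply (3) to $z$ and to $\dot z$, using (8):

$$
\int_0^T\|z\|\le\frac C\eta\big(1+\ell(T)\big),\qquad 
\int_0^T\|\dot z\|\le C+\frac C\eta\Big(\ell(T)+\int_0^Tu\Big). \tag{9}
$$

The difference $d=\lambda_i-\lambda_k$ satisfies $\dot d=-(1-\theta)d+\theta(q_i-q_k)$ for some $\theta(t)\in[0,1]$. Hence $\frac d{dt}|d|+|\dot d|\le2|q_i-q_k|\le C\|z\|$, and

$$
|d(T)|+\int_0^T|\dot d|\le\sigma_0+C\int_0^T\|z\|. \tag{10}
$$

Combine (9) and (10), and absorb the term $(C/\eta)\int_0^Tu$ on the left. ∎

For the second half, let $\mathcal I=\{i:x_i-p_i\in\operatorname{int}\Omega_i\}$ be the set of unsaturated players, and let $G_{\mathcal I}=(G_i(x))_{i\in\mathcal I}$. The quantities $q,v,z,\mathcal I$ are functions of the state that do not involve $\eta$. The next lemma replaces the usual rank condition on the constraints.

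**Lemma 4.3.** *There is $\kappa>0$ such that, at every state with $x,\hat x_i\in B$, $\lambda_i\in\Lambda$ and $L\sigma\le\omega/2$,*

$$
q^2+\|G_{\mathcal I}\|^2\ge\kappa\qquad\text{or}\qquad\kappa|q|\le\|v\|+\|z\| .
$$

**Proof.** Otherwise there is a sequence of such states with $q\ne0$, $q\to0$, $G_{\mathcal I}\to0$ and $h:=\|v\|+\|z\|=o(|q|)$. Pass to a subsequence along which $x\to x^\circ$, the set $\mathcal I$ is fixed, and the endpoint $x_i+v_i$ of $\Omega_i$ is fixed for each $i\notin\mathcal I$. Then $g(x^\circ)=0$. For each state in the sequence, put $\Psi=F+\Gamma G$ with that state's $\Gamma$.

For $i\notin\mathcal I$, we have $x_i-x_i^\circ=-v_i=O(h)$. For $i\in\mathcal I$, we have $p_i=-v_i$, so $\Psi_i(x)=O(h)$. In the limit $G_i(x^\circ)=0$ and hence $F_i(x^\circ)=0$, so $\Psi_i(x^\circ)=0$ for every $\Gamma$.

In each coordinate, therefore, one factor of the inner product below is $O(h)$ and the other is $O(\|x-x^\circ\|)$. By (6),

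$$
\tfrac\omega2\|x-x^\circ\|^2\le\big(\Psi(x)-\Psi(x^\circ)\big)^T(x-x^\circ)\le Ch\|x-x^\circ\| .
$$

Thus $|q|\le C(\|x-x^\circ\|+\|z\|)\le Ch$, a contradiction. ∎

**Proposition 4.1.** *If $L\sigma\le\omega/2$ on $[0,T]$, then $\ell(T)\le C\big(1+\int_0^Tu\big)$.*

**Proof.** *Damping of $v$.* Put $\phi=\mathrm{col}(x,\lambda_1)$, $b=\mathrm{col}(p,-q)$ and $\nu=-b-\xi$. Then $\phi+\xi$ is the projection of $\phi-b$ onto $\Omega\times\Lambda$, and $\nu$ is the residual of this projection. By (1),

$$
\xi^T\nu\ge-\|\nu\|\operatorname{dist}(x,\Omega)\ge-Ce^{-t}.
$$

Fix a constant $\gamma$ such that $N=\xi^T\nu+\gamma e^{-t}>0$, and put $U=\frac12\|\xi\|^2+N$. Up to the exponential term, $U$ is Fukushima's gap function. Applying (2) in each coordinate gives $\nu^T(\xi+\dot\xi)=0$. Hence

$$
\dot U=-\xi^T\dot b-N\le-\tfrac\omega4\|v\|^2-N+C\|\xi\|u. \tag{11}
$$

The inequality follows from (6) and (7), since the two terms $wG^Tv$ cancel.

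*Damping of $w$.* We have $\dot v_i=-\dot p_i$ for $i\in\mathcal I$, and $\dot v_i=-v_i$ for $i\notin\mathcal I$ by (2). So (7) gives $G^T\dot v=-\|G_{\mathcal I}\|^2w+O(\|v\|+u)$. Together with (8), this yields

$$
\tfrac d{dt}(wG^Tv)\le-\|G_{\mathcal I}\|^2w^2+C\|\xi\|(\|v\|+u).
$$

Next consider Auslender's gap function

$$
\rho=\max_{a\in\Lambda}(a-\lambda_1)q=\lambda_{\max}\max(q,0)-\lambda_1q .
$$

It satisfies $0\le wq\le\rho\le C|w|$. For the last inequality, either $w=q$, or $\lambda_1+w$ is the maximizing endpoint and $\rho=wq$. Since $\dot\rho\le-wq+C|\dot q|$, we obtain

$$
\rho\dot\rho\le-q^2w^2+C|w|(\|v\|+u).
$$

Thus $X=wG^Tv+\frac12\rho^2$ satisfies $|X|\le C\|\xi\|^2$ and

$$
\dot X\le-\big(q^2+\|G_{\mathcal I}\|^2\big)w^2+C\|\xi\|(\|v\|+u).
$$

In the first case of Lemma 4.3, the first term is at most $-\kappa w^2$. In the second case, $\kappa w^2\le\kappa|w||q|\le\|\xi\|(\|v\|+u)$. In both cases $\dot X\le-\kappa w^2+C\|\xi\|(\|v\|+u)$, and Young's inequality gives

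$$
\dot X\le-\tfrac\kappa2\|\xi\|^2+C\|v\|^2+C\|\xi\|u. \tag{12}
$$

*Integration.* Put $E=U+\varepsilon X$ with a small constant $\varepsilon>0$. Then $U/2\le E\le2U$, and (11) and (12) give $\dot E\le-cE+C\sqrt E\,u$. Since $E>0$,

$$
\tfrac d{dt}\sqrt E\le-c\sqrt E+Cu .
$$

Integrate over $[0,T]$, and use $E(0)\le C$ and $\|\xi\|\le2\sqrt E$. ∎

Closing the loop gives the main result.

**Theorem 4.1.** *Consider algorithm (5) with compact intervals $\Omega_i$ and a strongly connected digraph, under Assumptions 3.1 and 3.2. There are constants $C$ and $\eta_0$, depending only on the game, the graph, $\lambda_{\max}$ and $R$, with the following properties.*

*(i) For every $\eta>0$,*

$$
\limsup_{t\to\infty}\|x(t)-x^*\|\le C\Big(\sigma_0+\frac1\eta\Big).
$$

*(ii) If $\eta\ge\eta_0$ and $L\sigma_0\le\omega/4$, then $x(t)$ converges to a GNE.*

**Proof.** Assume the conditions of (ii). As long as $L\sigma\le\omega/2$ on $[0,T]$, Proposition 4.1 and Lemma 4.2 give $\ell(T)\le C+C\ell(T)/\eta$. For $\eta_0$ large, it follows that

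$$
\ell(T)\le C,\qquad\int_0^Tu\le C,\qquad\sigma(T)\le\sigma_0+C/\eta. \tag{13}
$$

After enlarging $\eta_0$, the last bound gives $L\sigma(T)\le\omega/3$. By continuity, $L\sigma$ never reaches $\omega/2$, so (13) holds for all $T$.

Hence $\dot x$, $\dot z$ and every $\dot\lambda_i$ are integrable on $[0,\infty)$, and the solution converges. Its limit is an equilibrium of the autonomous system (5). Lemma 4.1 and (13) now give both (i) and (ii).

If the conditions of (ii) fail, then $\sigma_0+1/\eta\ge c$, and (i) holds because $x(t)$ and $x^*$ lie in $B$. ∎

**Remark 4.1.** With equal initial multipliers, (i) is the conclusion sought by Zou et al., with radius $O(1/\eta)$. Part (ii) adds exact convergence. It allows arbitrary initial multipliers when $g$ is separable, or more generally when $L\lambda_{\max}\le\omega/4$.

## 5. Examples

Consider two players who are neighbors of each other, with

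$$
\Omega_i=[-1,1],\qquad f_i=\tfrac12(x_i-1)^2,\qquad g=x_1+x_2 .
$$

All assumptions of Zou et al. hold. The variational equilibrium is $x^*=0$, with multiplier $\lambda^*=1$. Start the observers at the true values.

**Example 5.1 (the cap).** Let $\lambda_{\max}<1$. For every $\eta$, the state $x_i=1-\lambda_{\max}$, $\lambda_i=\lambda_{\max}$ is an equilibrium of (5). It is infeasible, so this solution stays at a fixed positive distance from every GNE.

The same happens in any game of Section 3 that violates Assumption 3.2. By Brouwer's theorem, the map

$$
(x,\lambda)\mapsto\big(P_\Omega(x-F(x)-\lambda G(x)),\,P_\Lambda(\lambda+g(x))\big)
$$

has a fixed point in $\Omega\times\Lambda$. This gives an equilibrium of (5) with equal multipliers. If $g(x)\le0$ held there, so would Assumption 3.2.

**Example 5.2 (the spread).** Let $\lambda_{\max}\ge2$. For every $\eta$ and every $|s|\le1$, the state $x=(s,-s)$, $(\lambda_1,\lambda_2)=(1-s,1+s)$ is an equilibrium of (5). Thus no single profile has arbitrarily small neighborhoods that attract all solutions. Here $\|x-x^*\|=\sigma_0/\sqrt2$, so the dependence on $\sigma_0$ in Theorem 4.1(i) has the right order.

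These examples correspond to two steps in the published proof. Its Appendix B treats the multiplier of an active constraint as arbitrary. The proof of its Theorem 4.2 takes the Jacobian of $(x,\lambda)\mapsto\mathrm{col}(F+\Gamma G,-g\mathbf 1)$ to be positive semidefinite, which fails when $n\ge2$ and $G\ne0$.

## 6. Conclusion

For compact intervals and a sufficiently large multiplier cap, algorithm (5) brings the profile within $O(\sigma_0+1/\eta)$ of the variational equilibrium. When $\eta$ is large and $L\sigma_0\le\omega/4$, its trajectory has finite length and ends at an exact GNE. One question is not settled here: whether the profile still approaches the *set* of GNEs when $g$ is nonseparable and the initial multipliers are far apart.

## Appendix A. Unbounded intervals

The proof of Zou et al. relies on bounded intervals, through their Lemma 2.2, although their problem statement allows unbounded ones. This appendix covers that case.

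**Proposition A.1.** *Let the $\Omega_i$ be arbitrary closed intervals, and keep the other hypotheses of Theorem 4.1. For every bounded set of initial data there are $\delta,C>0$ such that, if $\sigma_0+1/\eta\le\delta$, then $x(t)$ converges to a GNE within $C(\sigma_0+1/\eta)$ of $x^*$.*

**Proof.** Run (5) with $\Omega\cap[-R,R]^n$ in place of $\Omega$, where the cube contains $x^*$ and the initial data. Theorem 4.1 applies to this truncated system. Let $K$ denote constants independent of $R$. It suffices to show that $\|x+v\|\le K$ for all $t$ once $\sigma_0+1/\eta$ is small, depending on $R$. For $R>K$, the truncation then never changes a projection.

Put $\phi^*=\mathrm{col}(x^*,\lambda^*)$ and $\Delta=b^T(\phi-\phi^*)$. Following Liang et al. (2017), let

$$
V=\tfrac12\|\xi\|^2+\xi^T\nu+\tfrac12\|\phi-\phi^*\|^2 .
$$

By (1), $\xi^T\nu\ge\Delta+\xi^T(\phi-\phi^*)$. Using also $\nu=-b-\xi$ and (11), we get

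$$
\tfrac12\|\phi+\xi-\phi^*\|^2+\Delta\le V\le\tfrac12\|b\|^2+\tfrac12\|\phi-\phi^*\|^2,\qquad\dot V\le Cu-\Delta. \tag{A.1}
$$

Let $t_0=\eta^{-1/2}$. For large $\eta$, the profile moves by at most $1$ on $[0,t_0]$, and the estimates stay in a cube independent of $R$. So $\|x+v\|\le K$ and $V\le K$ on this interval.

In (9), the only term that is not $O(1/\eta)$ is the free response of $\dot z$, whose integral over $[t_0,\infty)$ is $O(e^{-c\sqrt\eta})$. Since $z\to0$, it follows from (10) and (13) that $\int_{t_0}^\infty u$ and $\sup_{t\ge t_0}(\sigma+\|z\|)$ tend to zero with $\sigma_0+1/\eta$. Strong monotonicity of $F$ and convexity of $g$ then give

$$
\Delta\ge\omega\|x-x^*\|^2-K\|x-x^*\|-1,\qquad t\ge t_0 .
$$

Hence $\Delta\ge-K$. Moreover, $\Delta<0$ forces $\|x-x^*\|\le K$, and then $V\le K$ by (A.1). At all other times $\dot V\le Cu$. Therefore $V\le K+C\int_{t_0}^\infty u\le K+1$, and the first inequality in (A.1) bounds $x+v$. ∎

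Some restriction on $\eta$ is needed here. Take $\Omega=\mathbb R^2$, $g\equiv-1$, $F(x)=(x_1+3x_2,\;x_2-3x_1)$ and $\eta=1/2$. The decisions and estimates then obey a linear system with characteristic equation $(s+1)^4=-9$, which has roots with positive real part.

## References

Auslender, A. (1976). *Optimisation: Méthodes numériques*. Paris: Masson.

Bianchi, M., & Grammatico, S. (2021). Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents. *Automatica*, *129*, 109660.

Facchinei, F., Fischer, A., & Piccialli, V. (2007). On generalized Nash games and variational inequalities. *Operations Research Letters*, *35*(2), 159–164.

Feijer, D., & Paganini, F. (2010). Stability of primal–dual gradient dynamics and applications to network optimization. *Automatica*, *46*(12), 1974–1981.

Fukushima, M. (1992). Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, *53*, 99–110.

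Liang, S., Yi, P., & Hong, Y. (2017). Distributed Nash equilibrium seeking for aggregative games with coupled constraints. *Automatica*, *85*, 179–185.

Qu, G., & Li, N. (2019). On the exponential stability of primal-dual gradient dynamics. *IEEE Control Systems Letters*, *3*(1), 43–48.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, *33*(3), 520–534.

Ye, M., & Hu, G. (2017). Distributed Nash equilibrium seeking by a consensus based approach. *IEEE Transactions on Automatic Control*, *62*(9), 4811–4818.

Yi, P., & Pavel, L. (2019). An operator splitting approach for distributed generalized Nash equilibria computation. *Automatica*, *102*, 111–121.

Yin, S.-A. (2026). Input-to-state stability framework for fully distributed primal–dual dynamics for quadratic GNEPs without multiplier consensus. arXiv:2609.06983.

Yin, S.-A., Hong, M., & Elia, N. (2026). Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers. In *American Control Conference*. arXiv:2608.29388.

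Zou, Y., Huang, B., Meng, Z., & Ren, W. (2021). Continuous-time distributed Nash equilibrium seeking algorithms for non-cooperative constrained games. *Automatica*, *127*, 109535.
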